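# An Exact Energy Threshold for Consensus and Cluster Forming in a Rolling Horizon Jamming Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rolling horizon game of Nugraha, Cetinkaya, Hayakawa, Ishii and Zhu is studied. An attacker jams edges of a consensus network with symmetric weights, using normal or strong signals, and a defender recovers normally jammed edges. The main theorem of that work states that, when the utilities depend only on the agents' states, consensus holds unless the attacker can afford to jam a minimum cut strongly at all times. We show that this statement is false and determine the correct threshold, which involves the defender's recharge rate. Below it, consensus is exponentially fast against every feasible attack. At or above it, consensus fails for suitable initial states, initial energies and choice of equilibrium. The threshold applies to every connected graph with at least three agents, every horizon length and every game period. It also yields the exact worst-case number of clusters, and a bound on the remaining disagreement when the utilities include a network effect. Under energy-saving tie-breaking, it is shown to be asymptotically sharp in a regime of small edge weights and cheap normal jamming.

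## 1 Introduction

Agents that coordinate over wireless links can be kept apart by an adversary who jams those links. Since jamming consumes energy, a basic measure of resilience is the supply rate that the adversary needs in order to prevent consensus. Consensus under jamming of limited duration is treated in [4,5]. Optimal link-breaking attacks are studied in [6], and games of attack and recovery in [3].

The work [1] lets an attacker and a defender plan their actions over a rolling horizon. The attacker receives energy at rate $\rho^A$. It pays $\beta$ per edge for a normal attack and $\bar\beta>\beta$ for a strong attack, which cannot be undone. Let $\lambda$ be the edge connectivity of the network. It is observed in [1] that preventing consensus requires $\rho^A\ge\lambda\beta$. The main theorem [1, Section 5.1] raises this to $\rho^A\ge\lambda\bar\beta$ when the utilities depend only on the states. The same condition is stated for certain non-uniform horizons in [2, Proposition 4.3].

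The argument given there is that the attacker must sometimes jam a cut with normal signals, while the defender recovers edges recurrently. However, these events need not occur at the same time. Whenever the defender has energy, the attacker can jam the cut strongly and offer another edge as a *decoy*. The defender spends its energy on the decoy, after which normal jamming suffices again. In Example 9 this happens in every equilibrium of a four-agent game with $\rho^A<\lambda\bar\beta$.

In this paper, we show that the correct threshold is

$$\rho^*(\lambda)=\min\bigl\{\lambda\bar\beta,\ \lambda\beta+r[\lambda(\bar\beta-\beta)+\beta]\bigr\},$$

where $r$ is the number of recoveries per step that the defender's supply pays for. This value always exceeds $\lambda\beta$, and it equals $\lambda\bar\beta$ when $r\ge1$. Our contribution has three parts.

1. For utilities depending only on the states, $\rho^A<\rho^*(\lambda)$ gives exponential consensus. Only the defender needs to play optimally, and ties may be broken in any way. If the states have weight $a>0$ and the network effect has weight $b>0$, the final disagreement is $O(b/a)$, and this order is attained.
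2. The threshold is exact in the worst case over initial states, initial energies and equilibria, again for utilities depending only on the states. In the same sense we determine all possible limit states and the largest number of clusters.
3. For the energy-saving tie-break of [1], the threshold is sharp up to one normal attack per edge and step. This is shown on every graph with at least five agents and for every horizon, with small equal weights, small $\beta/\bar\beta$ and suitable $r$.

The proofs use two known ideas. Building a Lyapunov function from finite-horizon values is standard in predictive control [7]. Sorting the states and waiting for the first communication across a gap is the method of [8]. Here these ideas are applied to the edges that the defender *could* recover, whether or not it does.

Sections 2 and 3 describe the model and the game. Consensus is analyzed in Section 4 and clustering in Section 5. Section 6 treats energy-saving equilibria, Section 7 gives examples, and Section 8 concludes.

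We write $|\cdot|$ for cardinality, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The range of a vector $x$ is $R(x)=\max_i x_i-\min_i x_i$.

## 2 Attack/Recovery Model Under Consensus Dynamics

The model is that of [1]. The network $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge3$ agents, so that $\lambda<|\mathcal E|$. Its edges have weights $a_{ij}=a_{ji}>0$, the smallest being $a_{\min}$, and $d_{\max}:=\max_i\sum_j a_{ij}<1$.

For $F\subseteq\mathcal E$, let $L_F$ be the weighted Laplacian of $(\mathcal V,F)$. The matrix $W_F=I-L_F$ is doubly stochastic.

### 2.1 Attack-Recovery Sequence

At each time $k=0,1,\dots$, the attacker chooses disjoint sets of normally and strongly attacked edges. The defender observes them and recovers some of the normally attacked edges. An edge is *active* if it is unattacked or recovered. With $F_k$ the set of active edges,

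$$x[k+1]=W_{F_k}x[k],\qquad x[0]=x_0. \tag{1}$$

### 2.2 Energy Constraints

A normal attack, a strong attack and a recovery cost $\beta>0$, $\bar\beta>\beta$ and $\beta^D>0$ per edge, respectively. Up to and including time $k$, the attacker may spend at most $\kappa^A+\rho^Ak$ and the defender at most $\kappa^D+\rho^Dk$. Here $\kappa^A\ge\rho^A>0$ and $\kappa^D\ge\rho^D>0$.

A player's *stock* at time $k$ is its allowance at $k$ minus what it spent before $k$. The stock is always at least the player's recharge rate. We call time $k$ *ready* if the defender's stock is at least $\beta^D$.

Put $r=\rho^D/\beta^D$ and $\omega_m=m(\bar\beta-\beta)+\beta$, and define

$$\rho^*(m)=\min\{m\bar\beta,\ m\beta+r\omega_m\}\quad(0\le m<|\mathcal E|),\qquad \rho^*(|\mathcal E|)=|\mathcal E|\bar\beta. \tag{2}$$

This function is increasing in $m$.

## 3 Utility Functions and Rolling Horizon Game Structure

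Disagreement is measured by

$$q(x)=\sum_{i<j}(x_i-x_j)^2=n\|x\|^2-(\mathbf 1^{\mathrm T}x)^2,\qquad z_k=q(x[k+1]).$$

We have $q(x)-q(W_Fx)=nx^{\mathrm T}(2L_F-L_F^2)x$, and the eigenvalues of $L_F$ lie in $[0,2d_{\max}]$. Hence

$$q(W_Fx)\le q(x)-\mu\sum_{\{i,j\}\in F}(x_i-x_j)^2,\qquad \mu:=2n(1-d_{\max})a_{\min}. \tag{3}$$

The states converge for any sequence $F_k$. This is known [9], and the proof is short in our case. For each $i$, the sum of the $i$ largest entries of $x[k]$ is bounded and nonincreasing, so the sorted vector converges. Thus $x[k]$ has finitely many accumulation points. Its increments tend to zero by (3), so it converges. *Clusters* are the classes of agents with equal limits, and *consensus* means that there is one cluster.

The network effect is represented by $c(F)=\sum_i|\mathcal V_i|^2-n^2$, where the $\mathcal V_i$ are the components of $(\mathcal V,F)$. Thus $0\le-c(F)\le\bar c:=n^2-n$. We fix weights $a>0$ and $b\ge0$, a horizon length $h$ and a game period $T$ with $1\le T\le h$. In the $l$th game, the attacker maximizes and the defender minimizes

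$$\sum_{k=(l-1)T}^{(l-1)T+h-1}\bigl(az_k-bc(F_k)\bigr).$$

Only the first $T$ steps of each game are applied.

Let $s$ denote a position, consisting of the state and the two stocks. Backward induction gives the value with $p$ steps remaining:

$$V_0=0,\qquad V_p(s)=\max_{\text{attack}}\ \min_{\text{recovery}}\ \{aq(W_Fx)-bc(F)+V_{p-1}(s')\}. \tag{4}$$

Here $F$ is the resulting active set and $s'$ the next position. A move at step $\alpha$ of a game is *optimal* if it attains the corresponding extremum in (4) with $p=h-\alpha+1$.

We distinguish three classes of infinite plays, each containing the next.

- In a *defended play*, all moves of the defender are optimal. The attacker obeys only its energy constraint.
- In an *equilibrium play*, the moves of both players are optimal. These are the plays generated by subgame perfect equilibria.
- In an *energy-saving play*, each player also chooses a cheapest optimal move.

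The last class is our reading of the tie-break in [1]. That rule has an exception for a player who can strongly attack, or recover, all edges at the current and all remaining steps (cf. [1, (13), (14)]). The exception never applies in Sections 6 and 7.

## 4 Consensus Analysis

### 4.1 Necessary Condition for Not Reaching Consensus

An edge is *exposed* at time $k$ if some feasible reply of the defender makes it active. That is, it is either unattacked, or normally attacked at a ready time. Let $\delta_k$ be the largest value of $|x_i[k]-x_j[k]|$ over exposed edges, with $\delta_k=0$ if there are none.

The defender may postpone a recovery to a step that is never applied, so an exposed edge need not decrease $q$. Lemma 1 shows that it decreases another function. Let $\hat V_p$ be the value (4) for the weights $a=1$, $b=0$, and put

$$\Phi(s)=Tq(x)+\frac{h-T}{h}\hat V_h(s),\qquad \epsilon=\frac{\bar c\,b}{a}.$$

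By (3),

$$Tq(x)\le\Phi(s)\le hq(x). \tag{5}$$

**Lemma 1.** *In a defended play, let $t$ be a multiple of $T$ and let $t\le k<t+T$. Then*

$$\Phi(s[t+T])\le\Phi(s[t])-\mu\delta_k^2+h\epsilon.$$

*In particular, $\delta_k\to0$ if $b=0$.*

**PROOF.** Along any path $z_k$ is nonincreasing. So for $1\le p\le h$, the mean of its first $p$ values is at least the mean of its first $h$ values. Letting the attacker follow an optimal $h$-step strategy gives $\hat V_p\ge(p/h)\hat V_h$ for $0\le p\le h$. Also $\hat V_p\le V_p/a\le\hat V_p+p\epsilon$.

For $0\le i\le T$, set

$$Y_i=\frac1a\Bigl[\sum_{k'=t}^{t+i-1}\bigl(az_{k'}-bc(F_{k'})\bigr)+V_{h-i}(s[t+i])\Bigr].$$

Since the defender's replies are optimal, $Y_0\ge Y_1\ge\dots\ge Y_T$. The preceding bounds give

$$Y_0\le\hat V_h(s[t])+h\epsilon,\qquad Y_T\ge\Phi(s[t+T]).$$

Write $k=t+\alpha-1$. If $\delta_k>0$, some reply at time $k$ makes an edge with difference $\delta_k$ active. By (3), the last $h-\alpha+1$ values of $z$ in this game would then be at most $q(x[t])-\mu\delta_k^2$, whatever followed. The actual reply is at least as good, so

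$$Y_\alpha\le hq(x[t])-(h-\alpha+1)\mu\delta_k^2+h\epsilon.$$

This also holds when $\delta_k=0$. Therefore

$$\Phi(s[t+T])\le\frac ThY_\alpha+\frac{h-T}hY_0\le\Phi(s[t])-\frac{T(h-T+1)}h\mu\delta_k^2+h\epsilon.$$

Finally, $T(h-T+1)-h=(T-1)(h-T)\ge0$. For $b=0$, choose $k$ to maximize $\delta_k$ in each game and sum over the games to obtain $\delta_k\to0$. □

Next we bound the cost of keeping a set of edges unexposed. No optimality is assumed.

**Lemma 2.** *Let $C\subset\mathcal E$ have $m$ edges, $1\le m<|\mathcal E|$. If no edge of $C$ is exposed during $K$ consecutive times, the attacker spends at least $\rho^*(m)K-m\bar\beta$ during those times.*

**PROOF.** All edges of $C$ are attacked at each of these times, and strongly so at the ready times. If every time is ready, the claim follows. Otherwise $r<1$. Consider the initial part of the interval that ends at its last non-ready time, and let $K'$ be its length.

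The defender's stock is at least $\rho^D$ at the first time of this part and less than $\beta^D$ at the last. Hence more than $rK'-1$ recoveries occur in it. Each requires a normal attack on an edge outside $C$.

Put $f_k=\lfloor\kappa^D/\beta^D+rk\rfloor$ for $k\ge-1$. At most $f_{k-1}$ recoveries occur before time $k$, so $k$ is ready whenever $f_k>f_{k-1}$. The increments of $f_k$ are 0 or 1. Thus this part contains more than $rK'-1$ ready times.

The attacker therefore spends at least

$$m\beta K'+m(\bar\beta-\beta)(rK'-1)+\beta(rK'-1)=(m\beta+r\omega_m)K'-\omega_m$$

in this part. It spends at least $m\bar\beta$ at each of the other $K-K'$ times. Since $\omega_m\le m\bar\beta$, the claim follows. □

We now state the main estimate.

**Theorem 3.** *Let $a>0$, $b\ge0$ and $\rho^A<\rho^*:=\rho^*(\lambda)$. Let $K$ be a multiple of $T$ with $K\ge2\lambda\bar\beta/(\rho^*-\rho^A)$, and put*

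$$\theta=\frac{\rho^*-\rho^A}{\rho^*+\rho^A},\quad \sigma=\frac{4\mu}{hn^4},\quad J_0=\frac{2\kappa^A}{K(\rho^*+\rho^A)},\quad Q=\frac{2hK\bar c}{T^2\sigma\theta}\cdot\frac ba.$$

*Then every defended play satisfies, for all $k$,*

$$q(x[k])\le\max\Bigl\{\frac hT\,q(x_0)\exp\Bigl(\sigma J_0-\frac{\sigma\theta}2\Bigl\lfloor\frac kK\Bigr\rfloor\Bigr),\ Q\Bigr\}. \tag{6}$$

*In particular, if $b=0$, consensus is reached exponentially fast.*

**PROOF.** Divide time into windows $[jK,(j+1)K)$. Call a window *cheap* if the attacker spends less than $K(\rho^*+\rho^A)/2$ in it. By the energy constraint, at most $J_0+(1-\theta)J$ of the first $J$ windows are not cheap. So at least $\theta J-J_0$ of them are cheap.

The choice of $K$ gives $K(\rho^*+\rho^A)/2\le\rho^*K-\lambda\bar\beta$. Applying Lemma 2 to $\lambda$ edges of any cut, we see that every cut has an exposed edge at some time in each cheap window.

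Take a cheap window whose initial state $x=x[jK]$ is nonconstant. The largest gap between consecutive sorted entries of $x$ has size $\Gamma\ge R(x)/(n-1)$. Since $q(x)\le n^2R(x)^2/4$, we have $\Gamma^2\ge4q(x)/n^4$.

Consider the cut at this gap, and let $k$ be the first time in the window at which one of its edges is exposed. No edge of the cut was active earlier in the window. So the states on each side have stayed in their initial convex hull, and $\delta_k\ge\Gamma$.

Write $\Psi_j=\Phi(s[jK])$. Each window contains $K/T$ games, so Lemma 1 and (5) give

$$\Psi_{j+1}\le\begin{cases}(1-\sigma)\Psi_j+hK\epsilon/T&\text{if window $j$ is cheap},\\ \Psi_j+hK\epsilon/T&\text{otherwise.}\end{cases}$$

Let $J=\lfloor k/K\rfloor$, where $k$ is now the time in (6), and suppose that $q(x[k])>Q$. For $j\le J$ we then have $\Psi_j>TQ$, and so $hK\epsilon/T=\sigma\theta TQ/2\le\sigma\theta\Psi_j/2$. Consequently

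$$\Psi_J\le\Psi_0\exp\bigl(\sigma\theta J/2-\sigma(\theta J-J_0)\bigr).$$

Now (6) follows from (5) and $q(x[k])\le q(x[JK])$. □

The bound $Q$ depends on neither the initial states nor the initial energies. Example 11 shows that its order in $b/a$ cannot be improved.

### 4.2 Sufficient Condition to Prevent Consensus

The cost in Lemma 2 is attained by using one decoy. For $y\in\mathbb R^n$, let $C(y)$ be the set of edges $\{i,j\}$ with $y_i\ne y_j$.

**Theorem 4.** *Let $y$ be nonconstant and $m=|C(y)|$. Suppose that*

$$\rho^A\ge\rho^*(m),\qquad \kappa^A\ge h|\mathcal E|\bar\beta+m\beta+\omega_m\kappa^D/\beta^D.$$

*(i) For $a>0$ and $b\ge0$, there is a defended play with $x[k]\to y$. In this play the defender's optimal reply is always unique, except possibly when the least positive eigenvalue of $L_{\mathcal E\setminus C(y)}$ equals 1.*

*(ii) For $b=0$, there is an equilibrium play with $x[k]=y$ for all $k$.*

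**PROOF.** Write $C=C(y)$. If $\rho^A\ge m\bar\beta$, take $x_0=y$ and attack exactly $C$, strongly, at all times. The state stays at $y$, and the defender has only one reply. For $b=0$, the attacker obtains $paq(y)$ over $p$ steps, which is the largest possible payoff by (3). This proves both parts.

Otherwise $m<|\mathcal E|$ and $\rho^A\ge m\beta+r\omega_m$. For an edge $e\notin C$, consider the following play.

- At a non-ready time, the attacker attacks $C$ normally.
- At a ready time, it attacks $C$ strongly and $e$ normally, and the defender recovers $e$.

The active set is always $\mathcal E\setminus C$. Every ready time has a recovery, so there are at most $\kappa^D/\beta^D+rk$ ready times up to $k$. The attacker's expenditure up to $k$ is thus at most

$$m\beta(k+1)+\omega_m(\kappa^D/\beta^D+rk)\le\kappa^A+\rho^Ak-h|\mathcal E|\bar\beta.$$

After each of its moves, the attacker can therefore still attack all edges strongly for the rest of the current game. Whatever the reply, the next position $s'$, with state $x'$, satisfies

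$$V_p(s')=p\bigl(aq(x')+b\bar c\bigr),\qquad 0\le p<h. \tag{7}$$

For (ii), take $x_0=y$ and any $e\notin C$. Every reply leaves the state at $y$. By (7), every reply is optimal, and the attacker obtains the largest possible payoff.

For (i), let $\nu$ be the least positive eigenvalue of $L=L_{\mathcal E\setminus C}$, with eigenvector $\xi$. Since $\xi^{\mathrm T}L\xi>0$, we can choose $e=\{u,v\}\notin C$ with $\xi_u\ne\xi_v$. Take $x_0=y+\xi$. Since $0<\nu<2$,

$$x[k]=y+(1-\nu)^k\xi\to y.$$

Let $\zeta$ have entries $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. It is orthogonal to $\ker L$, so

$$\nu\le\tfrac12\zeta^{\mathrm T}L\zeta\le d_{\max}+a_{uv}<1+a_{uv}.$$

At a ready time $k$, put $\Delta=x_u[k]-x_v[k]$. Declining to recover $e$ would add $a_{uv}\Delta\zeta$ to the next state. This would increase $q$ by

$$2na_{uv}(1+a_{uv}-\nu)\Delta^2\ge0,$$

and it would not decrease $-c$. By (7), recovery is optimal. If $\nu\ne1$, then $\Delta\ne0$ and recovery is strictly better. □

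Taking $y$ to be a multiple of the indicator vector of one side of a minimum cut, we obtain the following from Theorems 3 and 4.

**Corollary 5.** *Fix all parameters except the initial data $x_0,\kappa^A,\kappa^D$. For $b=0$, the following are equivalent.*

1. *$\rho^A<\rho^*(\lambda)$.*
2. *For all initial data, every equilibrium play reaches consensus.*
3. *For all initial data, every defended play reaches consensus exponentially fast.*

*For $b>0$, condition 1 holds if and only if $\lim_k z_k$ is bounded over all initial data and all defended plays.*

By (2), this threshold equals the value $\lambda\bar\beta$ of [1] exactly when $r\ge1-\beta/\omega_\lambda$.

### 4.3 A Recovery Rule That Excludes Decoys

The value $\lambda\bar\beta$ can be restored for every $r>0$ by restricting the defender.

**Proposition 6.** *Let $b=0$. Modify the game, including (4), so that in state $x$ an edge $\{i,j\}$ may be recovered only if $|x_i-x_j|\ge R(x)/n$. If $\rho^A<\lambda\bar\beta$, every defended play reaches consensus.*

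**PROOF.** Define exposure using the replies that are now allowed. The proof of Lemma 1 is unchanged, so $\delta_k\to0$. Suppose that the limit $y$ has $R(y)>0$.

Since the range is nonincreasing, a recovery at time $k$ implies $\delta_k\ge R(y)/n$. Thus recoveries eventually stop, and all late times are ready.

The edges of the cut at the largest gap of $y$ have limiting differences at least $R(y)/(n-1)>R(y)/n$. At all late times they are therefore eligible for recovery but not exposed, so they are strongly attacked. This requires $\rho^A\ge\lambda\bar\beta$. □

## 5 Clustering Analysis

As in [1], let $\Theta_m$ be the largest number of components obtainable by deleting $m$ edges from $\mathcal G$, with $\Theta_0=1$. Put

$$m^*=\max\{m\le|\mathcal E|:\rho^*(m)\le\rho^A\}.$$

**Theorem 7.** *Let $b=0$, and fix all parameters except the initial data. A vector $y$ is the limit of some equilibrium play if and only if $|C(y)|\le m^*$. The same holds for defended plays. In both classes, the largest possible number of clusters is exactly $\Theta_{m^*}$.*

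**PROOF.** Suppose that a defended play converges to $y$, with $m=|C(y)|\ge1$. By Lemma 1, no edge of $C(y)$ is exposed at late times. If $m<|\mathcal E|$, Lemma 2 with $K\to\infty$ gives $\rho^A\ge\rho^*(m)$. If $m=|\mathcal E|$, recoveries stop, so all late times are ready and all edges are then attacked strongly. Again $\rho^A\ge\rho^*(m)$.

The converse is Theorem 4(ii), the case of constant $y$ being trivial.

A vector $y$ is constant on each component of $(\mathcal V,\mathcal E\setminus C(y))$, so a limit has at most $\Theta_{m^*}$ distinct entries. To attain this number, delete $m^*$ edges so as to create $\Theta_{m^*}$ components, and give the components distinct values. □

This replaces the upper bound $\Theta_{\lfloor\rho^A/\bar\beta\rfloor}$ stated in [1, Section 6]. The two agree when $r\ge1$. Examples 9 and 10 exceed the earlier bound.

## 6 Equilibrium Characterization With Energy Saving

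Theorem 3 covers energy-saving plays. The equilibrium in Theorem 4(ii), however, can rely on breaking ties in favor of spending. We now construct an energy-saving play in which the decoys are strictly worthwhile to both players.

**Theorem 8.** *Let $b=0$ and $n\ge5$. Let $N\ge\max\{h,2\}$ be a multiple of $T$, and let $\kappa^D=\rho^D=\beta^D/N$. Suppose that all edge weights equal $w$. If $w$ and $\beta/\bar\beta$ are sufficiently small in terms of $\mathcal G$, $h$ and $N$, there are $x_0$, $\kappa^A$ and*

$$\rho^A<\rho^*(\lambda)+|\mathcal E|\beta$$

*for which the energy-saving play is unique and does not reach consensus.*

As $\beta/\bar\beta\to0$, these rates satisfy $\rho^A/\rho^*(\lambda)\to1$ and $\rho^A/(\lambda\bar\beta)\to1/N$. Thus the condition of [1] can fail by an arbitrarily large factor on every such graph, for every $h$ and $T$.

**PROOF.** We may take $a=1$. Let $C$ be a minimum cut and $y$ the indicator vector of one side. Both sides are connected, and one has at least three vertices. So there is an edge $e=\{u,v\}\notin C$ for which the set $B$ of edges outside $C$ meeting $\{u,v\}$ has $|B|\ge2$. Define $\zeta$ as in the proof of Theorem 4. Call a finite path of the game *safe* if no edge of $C$ is active along it.

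**Weights and states.** For $F\subseteq\mathcal E\setminus C$, put $\chi(F)=\sum_{\{i,j\}\in F}(\zeta_i-\zeta_j)^2$. The edge $e$ contributes 4, each other edge of $B$ contributes 1, and all others contribute 0. A safe path with active sets $F_1,\dots,F_p$, $p\le h$, fixes $y$ and preserves the zero sum of $\zeta$ on each side. Hence

$$q\bigl(W_{F_p}\cdots W_{F_1}(y+\tau\zeta)\bigr)=q(y)+2n\tau^2\Bigl[1-w\sum_{i=1}^p\chi(F_i)+O(w^2)\Bigr].$$

There are finitely many such paths, and the bracket does not depend on $\tau$. So for small $w$ we have:

**(P1)** Among safe paths of at most $h$ steps from $y+\tau\zeta$, $\tau>0$, a strictly larger sum $\sum_i\chi(F_i)$ gives a strictly smaller final value of $q$.

Choose $\tau_0\in(0,1)$ with $2nh\tau_0^2<\mu(1-\tau_0)^2$, and take $x_0=y+\tau_0\zeta$. On a path from $y+\tau\zeta$, the first active edge of $C$ has difference at least $1-\tau$. Thus (3) gives:

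**(P2)** From $y+\tau\zeta$ with $0<\tau\le\tau_0$, a path of $p\le h$ steps has payoff at least $pq(y)$ if it is safe, and less than $pq(y)$ otherwise.

**Energies.** Put $H=h-T+1$, $\eta=\bar\beta/N$ and

$$\rho^A=(\lambda+|B|)\beta+\lambda(\bar\beta-\beta)/N,$$

$$S_i=H\lambda\bar\beta-(H-1)\lambda\eta+\frac\eta2-\Bigl(1-\frac iN\Bigr)\lambda(\bar\beta-\beta),\qquad 1\le i\le N.$$

Take $\kappa^A=S_1$. For small $\beta/\bar\beta$ we have $\rho^*(\lambda)=\lambda\beta+\omega_\lambda/N$, and so $\rho^A-\rho^*(\lambda)=(|B|-1/N)\beta<|\mathcal E|\beta$.

The *nominal play* is defined as follows.

- At times $k\equiv N-1\pmod N$, the attacker attacks $C$ strongly and $B$ normally, and the defender recovers $e$.
- At other times, the attacker attacks $C\cup B$ normally.

The times of the first kind are exactly the ready times. Each is step $T$ of its game, so $H$ steps remain. The attacker's stock at times $k\equiv i-1\pmod N$ is $S_i$. For small $\beta$ we have $S_N\ge\lambda\bar\beta+|B|\beta$, so the play is feasible and $\kappa^A\ge\rho^A$. The state keeps the form $y+\tau\zeta$, with $\tau$ multiplied by $1-2w$ at each ready time. Hence it converges to $y$.

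As $\beta\to0$ with $\bar\beta$ fixed, each budget $S_i+t\rho^A$, $0\le t<h$, tends to an odd multiple of $\eta/2$. Take $\beta$ so small that each budget is within $\eta/4$ of its limit and $h|\mathcal E|\beta<\eta/4$. Since $\bar\beta$ is a multiple of $\eta$, we obtain:

**(P3)** From stock $S_i$, a sequence of at most $h$ attacks is feasible if and only if, for each $t$, its first $t+1$ moves contain at most $\lfloor(S_i+t\rho^A)/\bar\beta\rfloor$ strong edge attacks. Normal attacks do not affect feasibility.

For $i=N$, the limit of the budget is

$$(t+1)\lambda\bar\beta+(H-1-t)\lambda(\bar\beta-\eta)+\eta/2.$$

So the bound in (P3) is at least $(t+1)\lambda$ for $t\le H-1$, and at most $(t+1)\lambda$ for $t\ge H-1$. At least $H$ steps remain at every applied time, and $S_i\le S_N$. The attacker therefore never has enough energy to attack all edges strongly at all remaining steps. The defender's stock never exceeds $\beta^D$. Thus the exception to the tie-break does not arise.

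We show by induction that the energy-saving play is the nominal one. Suppose that this holds before time $k$. The attacker can force a safe path in the current game: it attacks $C$ normally until the next ready time, and strongly for the at most $H$ steps from then on. By (P2), every optimal strategy of the attacker yields safe paths against all replies.

**Non-ready times.** Take any optimal strategy. Replace its first move by the nominal move, and afterwards act as the original strategy would against the same replies. This is feasible by (P3). The defender's options and all later active sets are unchanged.

If the original move left an edge of $B$ unattacked, the replacement strictly increases the payoff of every path by (P1), which is impossible. So every optimal move attacks all of $C\cup B$, and the replacement leaves all payoffs unchanged. The nominal move is therefore the unique cheapest optimal move.

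**Ready times.** Follow an optimal strategy along the path on which the defender never recovers. The defender remains ready, so safety requires a strong attack on all of $C$ at each of the $H$ steps. This uses all $H\lambda$ strong attacks allowed by (P3). Hence every optimal first move strongly attacks exactly $C$.

Put $P=q(W_{\{e\}}x[k])$. If such a move attacks all of $B$, recovering $e$ holds the payoff to at most $HP$. If it leaves an edge of $B$ unattacked, the defender can make both $e$ and another edge of $B$ active with at most one recovery. By (P1) and (3), the payoff is then less than $HP$.

Now let the attacker repeat the nominal ready-time move until a recovery occurs, and then attack all edges normally. This is feasible by (P3). Since $H\le N$, the defender can recover at most one edge in these $H$ steps. By (P1), the payoff is $HP$ if it recovers $e$ at once, and exceeds $HP$ otherwise.

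Thus the nominal move is the unique cheapest optimal move, and recovering $e$ is the unique optimal reply. This completes the induction. □

## 7 Examples

The following plays are computed exactly. In each, $\mathcal G$ is a path, so $\lambda=1$, and $e_{ij}$ denotes the edge $\{i,j\}$. All weights are $1/4$, and

$$h=T=1,\quad \beta=\beta^D=1,\quad \bar\beta=6,\quad \kappa^A=\rho^A,\quad \kappa^D=\rho^D.$$

**Example 9 (failure of the condition $\rho^A\ge\lambda\bar\beta$).** Let $n=4$, $b=0$, $\rho^A=5.5$, $\rho^D=0.5$ and $x_0=[0,1,3,4]^{\mathrm T}$.

While $e_{23}$ stays inactive, $x_1,x_2$ are distinct points of $[0,1]$ and $x_3,x_4$ are distinct points of $[3,4]$. Each active outer edge then halves its difference $\Delta$ and lowers $q$ by $1.5\Delta^2\in(0,1.5]$. If $e_{23}$ is active, $q$ drops by at least 4, since $\mu=1$.

At time 0 the defender is not ready, and the attacker cannot afford a strong attack. Its only optimal move is to attack all three edges normally.

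At time 1 the stocks are 8 and 1. Attacking $e_{23}$ strongly and both outer edges normally costs 8, and limits the drop to the larger of the two outer contributions. Every other move lets the defender make either $e_{23}$ or both outer edges active. So this move is uniquely optimal, and the defender recovers an outer edge.

At time 2 both stocks have their initial values, and the pattern repeats. Thus *every* equilibrium play fails to reach consensus, although $\rho^A/\bar\beta=11/12<\lambda$. This contradicts the theorem of [1, Section 5.1] under any tie-break. It also contradicts [2, Proposition 4.3], with all horizons and periods equal to one. Here $\rho^*(1)=4$.

**Example 10 (an open set of recharge rates).** Let $n=6$, $b=0$, $x_0=[0,1,3,4,6,7]^{\mathrm T}$, $5.48<\rho^A<5.5$ and $1/20<\rho^D<1/19$. Consider an energy-saving play.

Making $e_{23}$ or $e_{45}$ active for the first time lowers $q$ by at least 6. While these two edges stay inactive, each other active edge contributes a drop in $(0,2.25]$. At non-ready times, all five edges are attacked normally.

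As long as the defender recovers an edge at each ready time, these times end cycles of length $g\in\{19,20\}$. If the attacker carries over $\ell\in[0,1)$ from the preceding cycle, its stock at the ready time is

$$\ell+5+g(\rho^A-5)\in(14,16).$$

Its optimal move attacks $e_{23}$ and $e_{45}$ strongly, and attacks normally as many other edges as it can afford, namely two or three. The defender recovers one of them, and the carry-over is again in $[0,1)$. The three pairs of agents therefore stay apart, although $\rho^A<\bar\beta$.

**Example 11 (disagreement of order $b/a$).** Let $n=4$, $b>0$, $\rho^A=2$ and $\rho^D=1$, so that $\rho^A<\rho^*(1)=6$. Take $x_0=[0,0,0,\tau]^{\mathrm T}$ with $0<3\tau^2<4b/a$.

Suppose that $e_{23}$ and $e_{34}$ are attacked normally. Recovering $e_{23}$, recovering $e_{34}$ and doing nothing give the payoffs

$$3a\tau^2+6b,\qquad 1.5a\tau^2+8b,\qquad 3a\tau^2+10b,$$

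respectively. The first is strictly smallest. After any other attack, the defender can hold the payoff to at most $1.5a\tau^2+6b$.

The unique equilibrium play thus leaves the position unchanged, and $z_k=3\tau^2$ for all $k$. This value can be arbitrarily close to $4b/a$.

## 8 Conclusion

For the game of [1] with utilities depending only on the states, we have determined the attacker's recharge rates that guarantee consensus for all initial data and all equilibria. We have also found the largest possible number of clusters. The threshold accounts for decoy attacks, and the defender's guarantee below it holds against arbitrary feasible attacks.

For the energy-saving tie-break alone, we have not determined the exact threshold. It is at least $\rho^*(\lambda)$ in general, and less than $\rho^*(\lambda)+|\mathcal E|\beta$ under the assumptions of Theorem 8. Closing this gap remains open, as does the case of asymmetric weights, where $q$ need not decrease.
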